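\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\indep{\perp\!\!\!\perp}

\title{Unobserved heterogeneous treatment effects or the wrong outcome scale? Testing and minimax estimation with discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect that is constant in logarithms is heterogeneous in levels. We study the hypothesis that treatment effects are homogeneous, given covariates, on \emph{some} unknown increasing scale of the outcome. The endogenous treatment and its instrument are binary, selection is monotone, the covariates take $r$ values, and complier outcomes are continuously distributed with full support. We give a rank-based test that is valid in finite samples and characterize the alternatives it detects. Our main result is the minimax rate for estimating the scale, in $L^2$ on a compact interval, when the scale has $s\ge3$ derivatives and the densities are regular. The rate is found up to constants for every nonzero vector of effects, and one estimator attains it without knowing that vector. It depends on how well the ratios of the effects are approximated by rational numbers. With $r=1$ the scale is not identified. With $r=2$ the $\sqrt n$ rate is impossible, whatever the effects. With $r\ge3$ it is attained for almost all effects. It follows that the nonparametric transformation model can be estimated at the $\sqrt n$ rate with no continuous regressor.
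\end{abstract}

\section{Introduction}

Whether a treatment affects observationally identical individuals equally determines how far an instrumental variable estimate can be extrapolated. Lu and White (2014) test this hypothesis under unconfoundedness. Hsu, Huang and Xu (2016) extend the test to an endogenous treatment, and Beyhum, Florens, Lapenta and Van Keilegom (2023) propose other instrumental variable tests. These tests fix the scale of the outcome in advance. Hsu, Huang and Xu, for instance, reject homogeneity for the effect of fertility on family income in dollars. They would also reject, in a large sample, if fertility lowered every family's income by the same percentage.

In this paper the scale is unknown. For the structural model $Y=g(D,X,\epsilon)$ with a binary treatment $D$, we ask whether
\[
\Lambda\big(g(D,X,\epsilon)\big)=D\,\delta_X+\nu(X,\epsilon)
\]
for some increasing function $\Lambda$. If not, no change of scale removes the unobserved heterogeneity. If so, one wants to know $\Lambda$, the scale on which effects carry over from compliers to everyone else, and the effects $\delta_x$ on that scale.

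A key feature of our setting is that $X$ takes only $r$ values, so that no regressor moves continuously. Normalize $\delta_1=1$ and put $\omega_k^2=4\sum_{x=1}^r\sin^2(\pi k\delta_x)$. Under monotone selection and regularity conditions on the densities, we show that the minimax squared $L^2$ error for a scale with $s\ge3$ derivatives is of order
\begin{equation}\label{eq:intro}
\min_{M\ge1}\Big\{M^{-2s}+\frac1n\sum_{1\le k<M}\frac1{k^2\omega_k^2}\Big\}.
\end{equation}
The constants do not depend on $\delta$ in a bounded set. The lower bound holds even if $\delta$ is known, and the estimator does not use $\delta$. With two covariate cells, \eqref{eq:intro} is at least of order $(\log n)/n$. With three or more it is of order $1/n$ for almost every $\delta$. The ratios of the effects, in contrast, are estimable at the $\sqrt n$ rate uniformly in $\delta$.

The null hypothesis is a transformation model. For such models with an unknown error distribution, the $\sqrt n$ estimators of Horowitz (1996), Chen (2002) and Chiappori, Komunjer and Kristensen (2015) all use a continuously distributed regressor. So does the specification test of Lewbel, Lu and Su (2015). Abbring and Ridder (2015) obtain identification from restrictions on the tails. We know of no earlier convergence rate for the scale with discrete regressors only and unrestricted tails.

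Another closely related literature is measurement theory. Levine (1970) uses a group of increasing maps to decide when curves can be made parallel by a change of scale, and Scott (1964) characterizes finite additive representations by linear inequalities. D'Haultf\oe uille and F\'evrier (2015) use the orbits of such a group for identification with discrete instruments. Our population results in Section~\ref{sec:model} adapt these ideas, and our main contribution is the statistical theory. Diophantine approximation also governs the rates for boxcar deconvolution in Johnstone and Raimondo (2004). There the operator is linear and known. Here the frequencies $\delta_x$ are unknown, and so is the coordinate in which Fourier analysis applies, since that coordinate is $\Lambda$ itself.

Section~\ref{sec:model} derives the testable restrictions and Section~\ref{sec:test} gives the test. Section~\ref{sec:est} contains the main result and its consequences. Proofs are in the Appendix.

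\section{Model and Testable Restrictions}\label{sec:model}

Let $Y\in\R$, $D\in\{0,1\}$ and $X\in\{1,\dots,r\}$, and let $Z\in\{0,1\}$ be an instrument. Write $Y(d)=g(d,X,\epsilon)$ for the potential outcomes and $D(z)$ for the potential treatments. Let $\mathcal H$ be the set of increasing homeomorphisms of $\R$. The null hypothesis is
\[
\mathbb H_0:\quad \Lambda(Y(1))-\Lambda(Y(0))=\delta_X\ \text{ a.s., for some }\Lambda\in\mathcal H,\ \delta\in\R^r.
\]
It is invariant to increasing transformations of $Y$, so an outcome with values in any open interval can first be mapped onto $\R$.

\begin{assumption}[Instrument and monotone selection]\label{a1}
$(Y(0),Y(1),D(0),D(1))\indep Z\mid X$, $D(1)\ge D(0)$, and $\P(X=x,Z=z)>0$ for all $x,z$.
\end{assumption}

\noindent Define
\begin{align*}
\Delta_{1x}(y)&=\P(Y\le y,D=1\mid X=x,Z=1)-\P(Y\le y,D=1\mid X=x,Z=0),\\
\Delta_{0x}(y)&=\P(Y\le y,D=0\mid X=x,Z=0)-\P(Y\le y,D=0\mid X=x,Z=1).
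\end{align*}
As in Imbens and Rubin (1997), $\Delta_{dx}(y)=\P(Y(d)\le y,\ D(1)>D(0)\mid X=x)$.

\begin{assumption}[Complier support]\label{a2}
Each $\Delta_{dx}$ is continuous and strictly increasing on $\R$.
\end{assumption}

\noindent We maintain both assumptions throughout. Then $\phi_x=\Delta_{1x}^{-1}\circ\Delta_{0x}$ belongs to $\mathcal H$. It is the counterfactual mapping of Vuong and Xu (2017). If ranks are invariant, meaning that $Y(1)=\psi_X(Y(0))$ for strictly increasing functions $\psi_x$, then $\Delta_{1x}\circ\psi_x=\Delta_{0x}$ and so $\psi_x=\phi_x$. Since $\mathbb H_0$ implies rank invariance, it implies
\begin{equation}\label{eq:abel}
\Lambda(\phi_x(y))=\Lambda(y)+\delta_x\quad\text{for all }x,y.
\end{equation}
Conversely, \eqref{eq:abel} and rank invariance imply $\mathbb H_0$.

For a candidate $(\Gamma,\gamma)\in\mathcal H\times\R^r$, let
\[
\kappa(\Gamma,\gamma)=\max_x\sup_y\big|\Delta_{1x}\big(\Gamma^{-1}(\Gamma(y)+\gamma_x)\big)-\Delta_{0x}(y)\big|,\qquad \kappa=\inf_{\Gamma,\gamma}\kappa(\Gamma,\gamma).
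\]
The first quantity is the largest Kolmogorov--Smirnov distance, over cells, between the laws of $W=\Gamma(Y)+(1-D)\gamma_X$ given $Z=0$ and $Z=1$. Thus $\kappa$ is the population criterion of Hsu, Huang and Xu, minimized over scales and effects. For $a\in\mathbb Z^r$ write $\phi^a=\phi_1^{a_1}\circ\cdots\circ\phi_r^{a_r}$, where powers denote iterates.

\begin{theorem}\label{t:restr}
Under Assumptions \ref{a1} and \ref{a2}, $\kappa=0$ if and only if
\begin{enumerate}
\item[(a)] $\phi_x\circ\phi_{x'}=\phi_{x'}\circ\phi_x$ for all $x,x'$, and
\item[(b)] for every $a\in\mathbb Z^r$, the function $\phi^a(y)-y$ does not take both signs.
\end{enumerate}
\end{theorem}

\noindent With one cell, the theorem says only that the two complier distributions must not cross. With more cells it also imposes equalities. These do not replace (b). For coprime $p,q$ and small $\tau>0$, the maps $\phi_1(y)=y+1$ and $\phi_2(y)=y+p/q+\tau\sin(2\pi qy)$ commute, but $\phi_1^{-p}\circ\phi_2^q$ crosses the identity at zero.

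The condition $\kappa=0$ is slightly weaker than \eqref{eq:abel}, because the infimum need not be attained. For $C^2$ diffeomorphisms, the classical theorems of H\"older and Denjoy show that it is attained unless some $\phi^a$ touches the identity without being equal to it (see Ghys, 2001). We do not use this fact.

\subsection{Discussion: identification of the scale}

Suppose $\mathbb H_0$ holds with a nonzero effect in some cell. After relabeling, changing the sign of $Y$ if necessary and rescaling $\Lambda$, we may take $\delta_1=1$. If $(\Gamma,\gamma)$ is another solution of \eqref{eq:abel} with $\gamma_1=1$, then $u(w)=\Gamma(\Lambda^{-1}(w))-w$ satisfies
\[
u(w+\delta_x)-u(w)=\gamma_x-\delta_x.
\]
The case $x=1$ shows that $u$ is periodic, hence bounded, and so $\gamma=\delta$. If some $\delta_x$ is irrational, $u$ is constant and $\Lambda$ is identified up to location. If all $\delta_x$ are multiples of $1/q$, then $\Lambda+\tau\sin(2\pi q\Lambda)$ is also a solution for small $\tau$.

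No sample can tell a rational number from an irrational one. This argument therefore does not say how much can be learned about $\Lambda$, which is the question of Section~\ref{sec:est}.

\section{Consistent test for heterogeneity on every scale}\label{sec:test}

Let $\{(Y_i,D_i,X_i,Z_i)\}_{i=1}^n$ be an i.i.d.\ sample, and let $\hat\Delta_{dx}$ be the sample analog of $\Delta_{dx}$. Define $T(\Gamma,\gamma)$ as the smallest $t\ge0$ such that, for all $x,y,y'$,
\begin{equation}\label{eq:lp}
\begin{aligned}
\hat\Delta_{1x}(y')-\hat\Delta_{0x}(y)>t&\ \Longrightarrow\ \Gamma(y')-\Gamma(y)>\gamma_x,\\
\hat\Delta_{1x}(y')-\hat\Delta_{0x}(y)<-t&\ \Longrightarrow\ \Gamma(y')-\Gamma(y)<\gamma_x.
\end{aligned}
\end{equation}
Our statistic is $\hat T_n=\min_{\Gamma,\gamma}T(\Gamma,\gamma)$. The $\hat\Delta_{dx}$ are step functions, so $T$ takes finitely many values. For given $t$, \eqref{eq:lp} is a finite system of linear inequalities in $\gamma$ and the numbers $\Gamma(Y_i)$. The statistic depends on the outcomes only through their ranks.

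Let $n_*$ be the smallest number of observations in any of the $2r$ groups $\{X=x,Z=z\}$. We reject at level $\alpha$ when $\hat T_n$ exceeds
\[
c_n=4\sqrt{\log(8r/\alpha)/(2n_*)}.
\]

\begin{theorem}\label{t:test}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Conditionally on the group sizes, the test rejects with probability at most $\alpha$ if $\kappa=0$, in particular under $\mathbb H_0$. It rejects with probability at least $1-\alpha$ if $\kappa>2c_n$. It is consistent against a fixed distribution if and only if (a) or (b) of Theorem~\ref{t:restr} fails.
\end{theorem}

\noindent The test is conservative, but it needs no smoothness and no lower bound on the strength of the instrument. Although the null contains an unknown function, it detects values of $\kappa$ of order $n^{-1/2}$.

\section{Estimation of the effects and the scale}\label{sec:est}

Fix an integer $s\ge3$ and constants $A\ge1$, $b>1$, $B>0$ and $c>0$. Put $L=b(2A+1)+1$, $J_0=[-L,L]$ and $J=[-2L,2L]$. Let $\mathcal L$ be the set of functions $\Gamma$ in the Sobolev space $H^s(J)$ with
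\[
b^{-1}\le\Gamma'\le b,\qquad \|\Gamma^{(s)}\|_{L^2(J)}\le B,\qquad \int_0^1\Gamma(y)\,dy=0.
\]
The last condition fixes the location.

\begin{assumption}[Regularity]\label{a3}
$\mathbb H_0$ holds with $\Lambda|_J\in\mathcal L$, $\delta_1=1$ and $\max_x|\delta_x|\le A$. Each $\P(X=x,Z=z)$ is at least $c$. On $J$, the outcome has a density given $(X,Z)$ that is at most $1/c$, and each $\Delta_{dx}'$ is at least $c$ and Lipschitz with constant $1/c$.
\end{assumption}

\noindent The conditions on $\Lambda$ and the densities concern only $J$, an interval several effect sizes wide. Let $\mathcal P(\delta)$ be the set of models that satisfy Assumptions \ref{a1}--\ref{a3} with effects $\delta$. Below, $\delta$ ranges over vectors with $\delta_1=1$ and $\max_x|\delta_x|\le A$. A statement holds \emph{uniformly} if its constants depend only on $r,s,A,b,B,c$ and any stated probability level.

\subsection{Relative effects}

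Let $\tilde\delta$ be the second component of a minimizer of $T(\Gamma,\gamma)$ subject to $\gamma_1=1$, with coordinates truncated to $[-A,A]$.

\begin{theorem}\label{t:effects}
Under Assumptions \ref{a1}--\ref{a3}, $\tilde\delta-\delta=O_p(n^{-1/2})$ uniformly. The set $\{\gamma:\gamma_1=1,\ T(\Gamma,\gamma)\le c_n\text{ for some }\Gamma\in\mathcal H\}$ covers $\delta$ with probability at least $1-\alpha$, and its diameter is $O_p(n^{-1/2})$ uniformly.
\end{theorem}

\noindent Relative effects are thus estimable at the parametric rate even where the scale is not identified.

\subsection{The scale}

With the convention $1/0=\infty$, define
\[
\omega_k^2=\sum_{x=1}^r|e^{2\pi ik\delta_x}-1|^2,\qquad V(M)=\sum_{1\le k<M}\frac1{k^2\omega_k^2}.
\]
Let $N$ be the largest positive integer with $V(N)\le nN^{-2s}$, and put
\[
\rho_n(\delta)=N^{-s}.
\]
Considering $M\le N$ and $M>N$ separately shows that \eqref{eq:intro} lies between $4^{-s}\rho_n^2$ and $2\rho_n^2$.

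The formula has a simple reading. The first cell determines $\Lambda$ up to a periodic function of $\Lambda$. The other cells reveal the $k$th Fourier coefficient of that function multiplied by $e^{2\pi ik\delta_x}-1$. The noise is an empirical distribution function, whose $k$th coefficient has size $1/(k\sqrt n)$.

We now define the estimator. For $y\in J_0$ let
\[
\hat\phi_x(y)=\inf\{y'\in J:\hat\Delta_{1x}(y')\ge\hat\Delta_{0x}(y)\},
\]
with value $2L$ if the set is empty. For $\Gamma\in\mathcal L$, form the residuals
\[
\hat R^\Gamma_x(y)=\Gamma(\hat\phi_x(y))-\Gamma(y)-\tilde\delta_x.
\]
For bounded functions $f=(f_1,\dots,f_r)$ on $J_0$, let $\|f\|_\infty=\max_x\sup_{J_0}|f_x|$. Let $\mathcal C_k(f;\Gamma,\gamma)\in\mathbb C^r$ have coordinates
\[
\mathcal C_{xk}(f;\Gamma,\gamma)=\int_0^1f_x(\Gamma^{-1}(w))e^{-2\pi ikw}dw-e^{2\pi ik\gamma_x}\int_0^{\gamma_x}f_1(\Gamma^{-1}(w))e^{-2\pi ikw}dw.
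\]
Compute $\tilde\omega_k$, $\tilde V$ and $\tilde N$ with $\tilde\delta$ in place of $\delta$. The estimator $\hat\Lambda$ minimizes over $\mathcal L$ the criterion
\[
Q(\Gamma)=\sum_{1\le k<\tilde N}\tilde\omega_k^{-2}\,\big|\mathcal C_k(\hat R^\Gamma;\Gamma,\tilde\delta)\big|^2+n\tilde N^{-2s}\|\hat R^\Gamma\|_\infty^2.
\]
A minimizer exists because $\mathcal L$ is compact and $Q$ is continuous in the $C^1$ norm. Each candidate is judged in its own coordinate, so no preliminary estimator of $\Lambda$ is needed.

\begin{theorem}\label{t:main}
Let $r\ge1$ and $s\ge3$.
\begin{enumerate}
\item[(i)] For each $\alpha\in(0,1)$ there is a constant $C$ such that, for all $n$, all $\delta$ and all models in $\mathcal P(\delta)$, with probability at least $1-\alpha$,
\[
\|\hat\Lambda-\Lambda\|_{L^2(J_0)}\le C\rho_n(\delta)\quad\text{and}\quad C^{-1}\le\rho_n(\tilde\delta)/\rho_n(\delta)\le C.
\]
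\item[(ii)] Suppose $c$ is small enough, given $r$, $A$ and $b$. There is a constant $c'>0$ such that, for all $n$, all $\delta$ and every estimator $\check\Lambda$, which may depend on $\delta$,
\[
\sup_{\mathcal P(\delta)}\P\big(\|\check\Lambda-\Lambda\|_{L^2[0,1]}\ge c'\rho_n(\delta)\big)\ge1/8.
\]
\end{enumerate}
\end{theorem}

\noindent So $\rho_n(\delta)$ is the minimax rate at every $\delta$, including sequences that change with $n$. By the second part of (i), the attainable precision can itself be estimated up to a constant factor. The estimator takes the smoothness class as given, and we do not derive its limiting distribution.

\begin{corollary}\label{c:rates}
The rate in Theorem~\ref{t:main} has the following properties.
\begin{enumerate}
\item[(i)] $\rho_n\to0$ if and only if some $\delta_x$ is irrational, and $\rho_n=O(n^{-1/2})$ if and only if $V(\infty)<\infty$.
\item[(ii)] If $r=2$, then $\rho_n\gtrsim\sqrt{(\log n)/n}$ for every $\delta_2$. This is the exact order when $\delta_2$ is badly approximable, that is, when $\inf_{k\ge1}k\,\mathrm{dist}(k\delta_2,\mathbb Z)>0$. For almost every $\delta_2$, $\rho_n=O((\log n)^{1+\tau}/\sqrt n)$ for all $\tau>0$.
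\item[(iii)] If $r\ge3$, then $\rho_n\asymp n^{-1/2}$ for almost every $(\delta_2,\dots,\delta_r)$.
\item[(iv)] The average of $\rho_n^2$ over $(\delta_2,\dots,\delta_r)\in[0,1]^{r-1}$ is of exact order $n^{-1/2}$ for $r=2$, $(\log n)/n$ for $r=3$, and $1/n$ for $r\ge4$.
\end{enumerate}
\end{corollary}

\noindent The constants in (ii) and (iii) depend on $\delta$. Part (iv) accounts for the effects that lie close to simple fractions, where those constants are large.

\subsection{Discussion: multivalued treatments and transformation models}

Suppose $Z\in\{0,\dots,r\}$ is randomly assigned, and that subjects in arm $j$ choose between treatment $j$ and no treatment, so that $D\in\{0,Z\}$. Put
\begin{align*}
\Delta_{1j}(y)&=\P(Y\le y,D=j\mid Z=j),\\
\Delta_{0j}(y)&=\P(Y\le y\mid Z=0)-\P(Y\le y,D=0\mid Z=j).
\end{align*}
All our results hold with arms in place of covariate cells. The proofs never use independence between the estimates for different cells, and the lower bound keeps the law of $Y(0)$ fixed and common to all cells.

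With $D=Z$, this is the transformation model with a regressor that takes $r+1$ values. Consider in particular the model of Horowitz (1996),
\[
\Lambda(Y)=S'\beta+\epsilon,\qquad\epsilon\indep S,
\]
where $\Lambda$ and the law of $\epsilon$ are unknown. Let $S$ have finite support $\{s_0,\dots,s_r\}\subset\mathbb Z^p$ that affinely spans $\R^p$. Set $\delta_j=(s_j-s_0)'\beta$ and normalize $\delta_1=1$.

\begin{corollary}\label{c:horowitz}
In this model, over the classes of Theorem~\ref{t:main}, the scale is not identified if $p=1$. If $p=2$, its minimax rate is at least of order $\sqrt{(\log n)/n}$ for every $\beta$. If $p\ge3$, the rate is $n^{-1/2}$ for almost every normalized $\beta$.
\end{corollary}

\noindent Three dummy variables can therefore do the work of a continuous regressor, but two cannot.

\appendix
\section{Proofs of Theorems and Corollaries}

Throughout, $C$ denotes a constant that may change from line to line. Under Assumption~\ref{a3}, every $\Gamma\in\mathcal L$ vanishes somewhere in $[0,1]$, so
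\[
\Gamma(J_0)\supset[-2A-1,2A+1].
\]
Also $|\phi_x(y)-y|\le bA$ on $J_0$, so $\phi_x(J_0)$ is at distance at least one from the endpoints of $J$. The set $\mathcal L$ is bounded in $H^s(J)$, and hence in $C^2(J)$.

\subsection{Proof of Theorem \ref{t:restr}}

If $\kappa=0$, there are pairs $(\Gamma,\gamma)$ along which the maps $\Gamma^{-1}(\Gamma(\cdot)+\gamma_x)$ converge to $\phi_x$ locally uniformly. Their inverses and compositions then converge as well. These maps satisfy (a) and (b), and both properties pass to the limit.

Conversely, assume (a) and (b) and fix $\tau>0$. Choose a finite set $\mathcal G\subset\R$ such that each $\Delta_{dx}$ increases by at most $\tau$ on each component of $\R\setminus\mathcal G$. Let $e$ range over $0$ and the signed unit vectors of $\mathbb Z^r$. For $y,y'\in\mathcal G$ with $y'>\phi^e(y)$, draw an edge from $y$ to $y'$ with label $e$, and impose
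\begin{equation}\label{eq:grid}
\Gamma(y')-\Gamma(y)>e'\gamma.
\end{equation}

Suppose this system has no solution. By Gordan's theorem, a nontrivial nonnegative combination of the linear forms $\Gamma(y')-\Gamma(y)-e'\gamma$ vanishes, and its coefficients can be taken to be integers. The edges, counted with these multiplicities, split into directed cycles whose label sums $a^1,\dots,a^m$ add up to zero. If $y_l$ lies on the $l$th cycle, monotonicity and (a) give $\phi^{a^l}(y_l)<y_l$. By (b), $\phi^{a^l}(y)\le y$ for all $y$ and $l$. Hence
\[
y_1=\phi^{a^1+\dots+a^m}(y_1)\le\phi^{a^1}(y_1)<y_1,
\]
a contradiction.

So \eqref{eq:grid} has a solution. The edges with $e=0$ make $\Gamma$ strictly increasing on $\mathcal G$, and we extend it to an element of $\mathcal H$. Suppose $\Gamma(y')=\Gamma(y)+\gamma_x$. Let $y_+$ be the first grid point at or above $y$, and $y'_-$ the last one at or below $y'$. Then $\Gamma(y'_-)-\Gamma(y_+)\le\gamma_x$, so $y'_-\le\phi_x(y_+)$ by \eqref{eq:grid}. This gives $\Delta_{1x}(y')\le\Delta_{0x}(y)+2\tau$. The same inequality is immediate if either grid point fails to exist. The reverse inequality is symmetric, so $\kappa\le2\tau$. \qed

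\subsection{Proof of Theorem \ref{t:test}}

Put $e_n=\max_x\sum_{d=0}^1\sup_y|\hat\Delta_{dx}(y)-\Delta_{dx}(y)|$. Since $\Delta_{1x}$ is increasing, replacing $\hat\Delta$ by $\Delta$ in \eqref{eq:lp} turns $T(\Gamma,\gamma)$ into $\kappa(\Gamma,\gamma)$. Therefore
\begin{equation}\label{eq:Tk}
|T(\Gamma,\gamma)-\kappa(\Gamma,\gamma)|\le e_n\ \text{ for all }(\Gamma,\gamma),\qquad|\hat T_n-\kappa|\le e_n.
\end{equation}
The $\hat\Delta_{dx}$ are built from $4r$ empirical subdistribution functions. Given the group sizes, each deviates from its mean by more than $t$ with probability at most $2e^{-2n_*t^2}$ (Massart, 1990). Thus $e_n\le c_n$ with probability at least $1-\alpha$, and $e_n=O_p(n^{-1/2})$. All claims now follow from \eqref{eq:Tk} and Theorem~\ref{t:restr}. \qed

\subsection{Proof of Theorem \ref{t:effects}}

We show that $|\gamma-\delta|\le C\kappa(\Gamma,\gamma)$ whenever $\Gamma\in\mathcal H$, $\gamma_1=1$ and $\kappa(\Gamma,\gamma)$ is small enough. This suffices by \eqref{eq:Tk}, because $T(\Lambda,\delta)\le e_n$.

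Put $h=\Gamma\circ\Lambda^{-1}$ and $\tau=b\,\kappa(\Gamma,\gamma)/c$, and suppose $\tau\le1/2$. Since $\Delta_{1x}'\ge c$ and $\Lambda'\le b$ on $J$,
\[
h(w+\delta_x-\tau)\le h(w)+\gamma_x\le h(w+\delta_x+\tau)\quad\text{for }w\in\Lambda(J_0).
\]
The case $x=1$ gives $h(w+1/2)\le h(w)+1$. So the increasing function $h$ varies by at most $C$ on $[-2A-1,2A+1]$.

Let $R_x(y)=\Gamma(\phi_x(y))-\Gamma(y)-\gamma_x$. Then
\[
|R_x(\Lambda^{-1}(w))|\le h(w+\delta_x+\tau)-h(w+\delta_x-\tau),
\]
and the integral of the right side over $[-A,A]$ is at most $C\tau$. Lemma~\ref{l:identity}, with $v=\Gamma-\Lambda$, $t=\gamma-\delta$ and $k=0$, gives $|\gamma_x-\delta_x|\le C\tau$. \qed

\subsection{Proof of Theorem \ref{t:main}(i)}

Write $\rho=N^{-s}$. If $N\ge2$, then $V(N)\ge\omega_1^{-2}\ge1/(4r)$. So in all cases
\begin{equation}\label{eq:Nbound}
\rho\ge(4rn)^{-1/2},\qquad N\le Cn^{1/6}.
\end{equation}
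The same holds for $\tilde N$. The claim is therefore trivial for bounded $n$.

Let $\xi_x=\Lambda\circ\hat\phi_x-\Lambda\circ\phi_x$ and $\Xi_k=|\mathcal C_k(\xi;\Lambda,\delta)|$. Let $M$ be the largest integer not exceeding $2N$ with $V(M)\le4^{s+1}n\rho^2$. By Theorem~\ref{t:effects} and Lemma~\ref{l:first}, there is a uniform constant $K$ such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
|\tilde\delta-\delta|+\|\hat\phi-\phi\|_\infty\le Kn^{-1/2},\qquad\sum_{k<M}\omega_k^{-2}\Xi_k^2\le K\rho^2.
\end{equation}
We work on this event, and $C$ may depend on $K$.

\medskip\noindent\emph{Step 1: the estimated weights.}
For $k<N$, the definition of $N$ gives
\[
\omega_k\ge\frac{N^s}{k\sqrt n}\ge\frac{N^{s-2}k}{\sqrt n},\qquad\text{while}\qquad|\tilde\omega_k-\omega_k|\le\frac{2\pi Kk}{\sqrt n}.
\]
Let $N_0=\max\{2,4\pi K\}$. If $N\ge N_0$, then $|\tilde\omega_k-\omega_k|\le\omega_k/2$ for $k<N$. Hence $\tilde V(N)\le4nN^{-2s}\le n\lceil N/2\rceil^{-2s}$, and so $\tilde N\ge N/2$. The same argument applies with $\delta$ and $\tilde\delta$ interchanged. Thus $\tilde N/N$ is bounded above and below, which is the second claim of (i).

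Since $\mathcal L$ is bounded, we may assume in proving the first claim that $N$ exceeds any given constant. For $N\ge2N_0$, the two versions of the argument give
\begin{equation}\label{eq:weights}
N/2\le\tilde N\le M\le2N,\qquad \tilde\omega_k/2\le\omega_k\le2\tilde\omega_k\ \text{ for }k<\tilde N.
\end{equation}

\medskip\noindent\emph{Step 2: change of coordinate.}
Let $\Gamma\in\mathcal L$ and $v=\Gamma-\Lambda$. Write the integrals in $\mathcal C_k$ in the variable $y$. Passing from $(\Lambda,\delta)$ to $(\Gamma,\tilde\delta)$ has three effects:
\begin{itemize}
\item The factor $e^{-2\pi ik\Lambda}\Lambda'$ changes by at most $C(k|v|+|v'|)$.
\item The limits of integration move by at most $b(\sup_{J_0}|v|+|\tilde\delta-\delta|)$.
\item The factor $e^{2\pi ik\delta_x}$ changes by at most $2\pi k|\tilde\delta-\delta|$.
\end{itemize}
Therefore, for $k\ge1$,
\begin{equation}\label{eq:stab}
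|\mathcal C_k(f;\Gamma,\tilde\delta)-\mathcal C_k(f;\Lambda,\delta)|\le C\|f\|_\infty\big(k\|v\|_{L^2(J_0)}+\|v\|_{C^1(J_0)}+kn^{-1/2}\big).
\end{equation}

Take $\Gamma=\Lambda$. We have $\hat R^\Lambda=\xi-(\tilde\delta-\delta)$ and $\|\hat R^\Lambda\|_\infty\le Cn^{-1/2}$. By Lemma~\ref{l:identity}, the constant $\tilde\delta-\delta$ does not affect $\mathcal C_k(\cdot\,;\Lambda,\delta)$ for $k\ge1$. Hence
\[
|\mathcal C_k(\hat R^\Lambda;\Lambda,\tilde\delta)|\le\Xi_k+Ck/n.
\]
By \eqref{eq:Nbound}, $k/n\le C/(k\sqrt n)$ for $k\le2N$. So \eqref{eq:event} and \eqref{eq:weights} give $Q(\Lambda)\le C\rho^2$, and consequently $Q(\hat\Lambda)\le C\rho^2$. Writing $\hat R=\hat R^{\hat\Lambda}$, we obtain
\begin{equation}\label{eq:fit}
\|\hat R\|_\infty\le Cn^{-1/2},\qquad\sum_{k<\tilde N}\omega_k^{-2}|\mathcal C_k(\hat R;\hat\Lambda,\tilde\delta)|^2\le C\rho^2.
\end{equation}

\medskip\noindent\emph{Step 3: low frequencies.}
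From now on let
\[
v=\hat\Lambda-\Lambda,\quad\eta=\|v\|_{L^2(J_0)},\quad u=v\circ\Lambda^{-1},\quad u_k=\int_0^1u(w)e^{-2\pi ikw}dw.
\]
The $H^s$ norms of $v$ and $u$ are bounded. The Gagliardo--Nirenberg inequality gives $\|v\|_{C^1(J_0)}\le C\eta^\lambda$ with $\lambda=1-3/(2s)$. Decompose
\[
\hat R_x=R_x+\xi_x+(v\circ\hat\phi_x-v\circ\phi_x),\qquad R_x=v\circ\phi_x-v-(\tilde\delta_x-\delta_x).
\]
The functional $\mathcal C_k(\cdot\,;\Lambda,\delta)$ involves only points $y$ with $|\Lambda(y)|\le A$. For these points and large $n$, both $\phi_x(y)$ and $\hat\phi_x(y)$ lie in $J_0$. So the last term of the decomposition is at most $C\eta^\lambda n^{-1/2}$ there.

By Lemma~\ref{l:identity}, $|\mathcal C_k(R;\Lambda,\delta)|=\omega_k|u_k|$. Applying \eqref{eq:stab} to $f=\hat R$, we get for $1\le k<\tilde N$
\[
\omega_k|u_k|\le|\mathcal C_k(\hat R;\hat\Lambda,\tilde\delta)|+\Xi_k+\frac C{k\sqrt n}\big(1+N^2\eta+N\eta^\lambda\big).
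\]
Divide by $\omega_k$, square and sum. By \eqref{eq:event}, \eqref{eq:fit} and $V(\tilde N)\le Cn\rho^2$,
\begin{equation}\label{eq:low}
\Big(\sum_{1\le k<\tilde N}|u_k|^2\Big)^{1/2}\le C\rho\big(1+N^2\eta+N\eta^\lambda\big).
\end{equation}

\medskip\noindent\emph{Step 4: high frequencies and conclusion.}
By \eqref{eq:event} and \eqref{eq:fit}, $\sup_{J_0}|R_1|\le Cn^{-1/2}$. That is,
\[
|u(w+1)-u(w)|\le Cn^{-1/2}\quad\text{on }\Lambda(J_0).
\]
Fix a smooth function $\chi$, supported in $(-1,1)$, whose integer translates sum to one. Let $\bar u(w)=\sum_{m\in\mathbb Z}(\chi u)(w+m)$. Then $\bar u$ has period one, its $H^s$ norm on the circle is bounded, and $|u-\bar u|\le Cn^{-1/2}$ on $\Lambda(J_0)$. By Parseval's identity and \eqref{eq:Nbound},
\[
\Big(\sum_{k\ge\tilde N}|u_k|^2\Big)^{1/2}\le C\tilde N^{-s}+Cn^{-1/2}\le C\rho.
\]
Since $\int_0^1v(y)\,dy=0$, the constant $u_0$ satisfies $|u_0|\le\|v-u_0\|_{L^2(J_0)}$. Using the comparison with $\bar u$ once more,
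\[
\eta\le C\|v-u_0\|_{L^2(J_0)}\le C\|u-u_0\|_{L^2[0,1]}+Cn^{-1/2}.
\]
Together with \eqref{eq:low} and $\rho=N^{-s}$, this yields
\[
\eta\le C\rho+CN^{2-s}\eta+CN^{5/2-s}\rho^{1-\lambda}\eta^\lambda.
\]
Now $\rho^{1-\lambda}\eta^\lambda\le\rho+\eta$ and $s\ge3$. For $N$ larger than a uniform constant, the terms in $\eta$ on the right sum to at most $\eta/2$. Hence $\eta\le C\rho$. \qed

\subsection{Proof of Theorem \ref{t:main}(ii)}

For $1\le k\le N$ put
\[
\bar\omega_k=\max\Big\{\omega_k,\frac{N^s}{k\sqrt n}\Big\},\qquad a_k=\frac1{\sqrt n\,k\bar\omega_k}=\min\Big\{\frac1{\sqrt n\,k\omega_k},\rho\Big\}.
\]
Then
\begin{equation}\label{eq:ak}
4^{-s}\rho^2\le\sum_{k\le N}a_k^2\le2\rho^2.
\end{equation}
The upper bound follows from $V(N)\le n\rho^2$. For the lower bound, either $a_N=\rho$, or the sum equals $V(N+1)/n>(N+1)^{-2s}$.

For a small constant $\tau>0$ and $|\theta_k|\le\tau a_k$, let
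\[
\Lambda_\theta(y)=y-\tfrac12+u_\theta(y),\qquad u_\theta=\sum_{k\le N}\theta_ke_k,\qquad e_k(y)=\cos(2\pi ky).
\]
By \eqref{eq:ak}, $\sum k^{2s}\theta_k^2\le2\tau^2$. So $\|u_\theta\|_{C^2(\R)}\le C\tau$ and $\Lambda_\theta|_J\in\mathcal L$ for small $\tau$.

Let $X$, $Z$ and $Y(0)$ be independent, with $X$ and $Z$ uniform and $Y(0)$ having the logistic distribution function $G$. Set $D=Z$ and $Y(1)=\Lambda_\theta^{-1}(\Lambda_\theta(Y(0))+\delta_X)$. In cell $x$, $Y(1)$ has distribution function $G\circ F$, where
\[
F(y)=\Lambda_\theta^{-1}(\Lambda_\theta(y)-\delta_x).
\]
For small $\tau$ we have $1/2\le F'\le2$, $|F''|\le1$ and $|F(y)-y|\le2A$. Hence these models belong to $\mathcal P(\delta)$ when $c$ is small enough.

We first show that $F$ is very close to a translation. We have
\begin{align*}
\Lambda_\theta(F(y))-\Lambda_\theta(y-\delta_x)&=u_\theta(y)-u_\theta(y-\delta_x),\\
F'(y)-1&=\{u_\theta'(y)-u_\theta'(F(y))\}/\Lambda_\theta'(F(y)).
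\end{align*}
Since $l|\theta_l|\omega_l\le\tau/\sqrt n$ for each $l\le N$, both $u_\theta$ and $u_\theta'$ change by at most $CN/\sqrt n$ under a shift by $\delta_x$. With the bound on $u_\theta''$, this gives
\[
|F(y)-(y-\delta_x)|+|F'(y)-1|\le CN/\sqrt n\le C\bar\omega_k/k\quad\text{for all }k\le N.
\]
The last inequality uses $k^2N\le N^s$. It follows that
\[
|e_k-e_k\circ F|\le C\bar\omega_k,\qquad|(e_k-e_k\circ F)'|\le Ck\bar\omega_k.
\]

Now $\partial F/\partial\theta_k=(e_k-e_k\circ F)/(\Lambda_\theta'\circ F)$, so this function and its derivative in $y$ are bounded by $Ck\bar\omega_k$. The log density of $Y(1)$ is $\log G'(F)+\log F'$, and $|G''/G'|\le1$. Its derivative in $\theta_k$ is therefore bounded by $Ck\bar\omega_k$ throughout the box of parameters.

Changing $\theta_k$ from $-\tau a_k$ to $\tau a_k$ thus changes the log density of an observation by at most $C\tau/\sqrt n$. The squared Hellinger distance per observation is at most $C\tau^2/n$. For small $\tau$, the two laws of the sample are within $1/2$ in total variation.

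We finish with Assouad's argument. Draw $\theta$ uniformly from the vertices of the box, and estimate the sign of $\theta_k$ by the sign of $\int_0^1(\check\Lambda(y)-y+\frac12)e_k(y)\,dy$. Each sign is wrong with probability at least $1/4$. Let $\ell$ be the sum of $a_k^2$ over the wrong signs. Then $\E\ell\ge\frac14\sum a_k^2$ and $\ell\le\sum a_k^2$, so $\P(\ell\ge\frac18\sum a_k^2)\ge1/8$. Bessel's inequality gives $\|\check\Lambda-\Lambda_\theta\|^2_{L^2[0,1]}\ge\tau^2\ell/2$, and \eqref{eq:ak} completes the proof. \qed

\subsection{Proof of Corollary \ref{c:rates}}

Part (i) follows from \eqref{eq:intro}, since $\omega_k=0$ exactly when $k\delta\in\mathbb Z^r$.

Let $r=2$, so that $\omega_k\asymp\mathrm{dist}(k\delta_2,\mathbb Z)$. The rational case is covered by (i). For irrational $\delta_2$, the continued fraction denominators $1=q_0\le q_1<q_2<\cdots$ satisfy $\mathrm{dist}(q_j\delta_2,\mathbb Z)\le1/q_{j+1}$. Hence
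\begin{equation}\label{eq:logM}
V(M)\gtrsim\sum_{j:\,q_j<M}(q_{j+1}/q_j)^2\ge\sum_{j:\,q_j<M}\log(q_{j+1}/q_j)\ge\log M.
\end{equation}
Inserting this in \eqref{eq:intro} gives $\rho_n^2\gtrsim(\log n)/n$.

If $\delta_2$ is badly approximable, the points $k\delta_2$ modulo one with $K\le k<2K$ are separated from each other and from zero by a multiple of $1/K$. So the sum of $\omega_k^{-2}$ over this range is at most $CK^2$, and $V(M)\le C\log M$. Take $M=\lceil n^{1/(2s)}\rceil$ in \eqref{eq:intro}.

For the remaining claims, let $(\delta_2,\dots,\delta_r)$ be uniform on the unit cube. This is enough, because $\omega_k$ has period one in each coordinate. Then $\P(\omega_k\le t)\asymp t^{r-1}$ for $t\le1$, uniformly in $k$. For $0<t\le1$ it follows that
\begin{equation}\label{eq:mean}
\E\min\{1,t^2/\omega_k^2\}\asymp
\begin{cases}t,&r=2,\\ t^2\log(2/t),&r=3,\\ t^2,&r\ge4.\end{cases}
\end{equation}
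For $r=2$, take $t=1/(kL_k)$ with $L_k=\log^{1+\tau}(k+2)$. The expectations are summable, so $\sum_k(kL_k\omega_k)^{-2}<\infty$ almost surely and $V(M)=O(L_M^2)$. This completes (ii). For $r\ge3$, take $t=1/k$ to get $V(\infty)<\infty$ almost surely. With \eqref{eq:Nbound}, this proves (iii).

Finally, the definition of $N$ and \eqref{eq:ak} give
\[
\min\Big\{1,\frac1{n\omega_1^2}\Big\}\le\rho_n^2\le4^s\sum_{k\ge1}\min\Big\{k^{-2s},\frac1{nk^2\omega_k^2}\Big\}.
\]
Take expectations. Apply \eqref{eq:mean} with $t=k^{s-1}/\sqrt n$ to the terms with $t\le1$. The other terms sum to $O(1/n)$. This proves (iv). \qed

\subsection{Proof of Corollary \ref{c:horowitz}}

Relabel so that $s_1-s_0,\dots,s_p-s_0$ are linearly independent. Then $(\delta_2,\dots,\delta_p)$ is an affine parametrization of the normalized $\beta$. For some integer $q$, every $q\delta_j$ is an integer combination of $1,\delta_2,\dots,\delta_p$.

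If $p=1$, all effects are rational. If $p=2$, then $\omega_{qk}\le C\,\mathrm{dist}(k\delta_2,\mathbb Z)$, so $V(qM)\gtrsim\log M$ as in \eqref{eq:logM}. If $p\ge3$, then $\omega_k$ is at least its value for $(\delta_1,\delta_2,\delta_3)$, and Corollary~\ref{c:rates}(iii) applies. \qed

\section{Technical Lemmas}

\begin{lemma}\label{l:identity}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $v$ be continuous on $J$, and let $R_x=v\circ\phi_x-v-t_x$ with $t_1=0$. Put $u=v\circ\Lambda^{-1}$ and $u_k=\int_0^1u(w)e^{-2\pi ikw}dw$. Then, for every integer $k$,
\[
\mathcal C_{xk}(R;\Lambda,\delta)=(e^{2\pi ik\delta_x}-1)u_k-t_x\mathbf 1(k=0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:abel}, $R_x(\Lambda^{-1}(w))=u(w+\delta_x)-u(w)-t_x$. With oriented integrals,
\begin{align*}
\int_0^1u(w+\delta_x)e^{-2\pi ikw}dw&=e^{2\pi ik\delta_x}\int_{\delta_x}^{1+\delta_x}u(w)e^{-2\pi ikw}dw\\
&=e^{2\pi ik\delta_x}\Big\{u_k+\int_0^{\delta_x}[u(w+1)-u(w)]e^{-2\pi ikw}dw\Big\}.
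\end{align*}
Substitute this in the definition of $\mathcal C_{xk}$.
\end{proof}

\begin{lemma}\label{l:first}
Under Assumptions \ref{a1}--\ref{a3}, $\|\hat\phi-\phi\|_\infty=O_p(n^{-1/2})$ uniformly. Let $\xi_x=\Lambda\circ\hat\phi_x-\Lambda\circ\phi_x$. For nonrandom $M\le Cn^{1/6}$ with $V(M)<\infty$, uniformly,
\[
\sum_{1\le k<M}\omega_k^{-2}|\mathcal C_k(\xi;\Lambda,\delta)|^2=O_p(V(M)/n).
\]
\end{lemma}

\begin{proof}
Condition on the $(X_i,Z_i)$. With probability tending to one uniformly, every group has at least $cn/2$ observations. For $y\in J_0$ and $y'\in J$, the difference $\hat\Delta_{1x}(y')-\hat\Delta_{0x}(y)$ is within $e_n$ of $\Delta_{1x}(y')-\Delta_{1x}(\phi_x(y))$. So $|\hat\phi_x(y)-\phi_x(y)|\le e_n/c$ once $e_n<c$. This proves the first claim.

The rest is a Bahadur representation. The jumps of $\hat\Delta_{1x}$ on $J$ are $O(1/n)$, so $\hat\Delta_{1x}(\hat\phi_x(y))=\hat\Delta_{0x}(y)+O(1/n)$. By Bernstein's inequality and a union bound over a grid of mesh $1/n$, the increments of $\hat\Delta_{1x}-\Delta_{1x}$ over all subintervals of $J$ of length at most $n^{-1/2}\log n$ are $O_p(n^{-3/4}\log n)$. Since $\Delta_{1x}'$ and $\Lambda'$ are Lipschitz, Taylor expansion gives, uniformly on $J_0$,
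\[
\xi_x(y)=\frac{\Lambda'(\phi_x(y))}{\Delta_{1x}'(\phi_x(y))}\Big\{(\hat\Delta_{0x}-\Delta_{0x})(y)-(\hat\Delta_{1x}-\Delta_{1x})(\phi_x(y))\Big\}+O_p(n^{-3/4}\log n).
\]
The leading term is a sum of at most $n$ independent centered functions of $y$. Each has supremum norm and total variation at most $C/n$. Integration by parts in $w=\Lambda(y)$ bounds the contribution of each summand to $\mathcal C_k$ by $C/(nk)$. The leading term therefore contributes a centered vector with second moment at most $C/(nk^2)$.

The remainder contributes $O_p(n^{-3/4}\log n)$ simultaneously for all $k$, and $n^{-3/4}\log n\le C/(k\sqrt n)$ for $k<M$. Weight by $\omega_k^{-2}$, sum, and apply Markov's inequality.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abbring, J. H. and G. Ridder (2015): ``Regular variation and the identification of generalized accelerated failure-time models,'' \emph{Econometric Theory}, 31, 1229--1248.
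\item Beyhum, J., J.-P. Florens, E. Lapenta and I. Van Keilegom (2023): ``Testing for homogeneous treatment effects in linear and nonparametric instrumental variable models,'' arXiv:2208.05344.
\item Chen, S. (2002): ``Rank estimation of transformation models,'' \emph{Econometrica}, 70, 1683--1697.
\item Chiappori, P.-A., I. Komunjer and D. Kristensen (2015): ``Nonparametric identification and estimation of transformation models,'' \emph{Journal of Econometrics}, 188, 22--39.
\item D'Haultf\oe uille, X. and P. F\'evrier (2015): ``Identification of nonseparable triangular models with discrete instruments,'' \emph{Econometrica}, 83, 1199--1210.
\item Ghys, \'E. (2001): ``Groups acting on the circle,'' \emph{L'Enseignement Math\'ematique}, 47, 329--407.
\item Horowitz, J. L. (1996): ``Semiparametric estimation of a regression model with an unknown transformation of the dependent variable,'' \emph{Econometrica}, 64, 103--137.
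\item Hsu, Y.-C., T.-C. Huang and H. Xu (2016): ``Testing for unobserved heterogeneous treatment effects,'' arXiv preprint; later version arXiv:1803.07514.
\item Imbens, G. W. and D. B. Rubin (1997): ``Estimating outcome distributions for compliers in instrumental variables models,'' \emph{Review of Economic Studies}, 64, 555--574.
\item Johnstone, I. M. and M. Raimondo (2004): ``Periodic boxcar deconvolution and Diophantine approximation,'' \emph{Annals of Statistics}, 32, 1781--1804.
\item Levine, M. V. (1970): ``Transformations that render curves parallel,'' \emph{Journal of Mathematical Psychology}, 7, 410--443.
\item Lewbel, A., X. Lu and L. Su (2015): ``Specification testing for transformation models with an application to generalized accelerated failure-time models,'' \emph{Journal of Econometrics}, 184, 81--96.
\item Lu, X. and H. White (2014): ``Testing for separability in structural equations,'' \emph{Journal of Econometrics}, 182, 14--26.
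\item Massart, P. (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.
\item Scott, D. (1964): ``Measurement structures and linear inequalities,'' \emph{Journal of Mathematical Psychology}, 1, 233--247.
\item Vuong, Q. and H. Xu (2017): ``Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity,'' \emph{Quantitative Economics}, 8, 589--610.
\end{list}

\end{document}
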